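\documentclass[11pt]{article}

\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\T}{\top}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Stief}{\mathcal{V}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\risk}{\mathcal{R}^{(n)}_{r,t}}

\title{A short proof of the pointwise multi-index lower bound:\\ averaging over the orientation}
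\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let a regression function on $\RR^d$ have the form $f(\Theta x)$, where $f$ is an anisotropic H\"older function of $m$ variables and $\Theta$ is an unknown matrix with orthonormal rows. Serdyukova (2026) showed that estimating it at a point costs an extra logarithmic factor when $m<d$, and also when $m=d$ and the smoothness indices are not all equal. We give one short, self-contained proof of both statements. We rotate a single bump uniformly at random and bound the $\chi^2$ divergence of the resulting mixture in terms of the averaged bump. The only geometric input is that a random unit vector is rarely almost orthogonal to a fixed one. No grid of frames, pairwise overlap computation or distinction between cases is needed. A small addition shows that it is enough for the design density to be bounded near the point of estimation.
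\end{abstract}

%% =====================================================================
\section{Introduction}\label{sec:intro}
%% =====================================================================

Suppose that the value of a function $F:\RR^d\to\RR$ at a given point $t$ is to be recovered from a sample
\begin{equation}\label{eq:model}
    Y_i=F(X_i)+\eps_i,\qquad i=1,\ldots,n.
\end{equation}
If $F$ is known to lie in a class $\FF$, the difficulty of the problem is described by the minimax risk
\[
    \risk(\FF)=\inf_{T}\sup_{F\in\FF}\big(\EE_F|T-F(t)|^r\big)^{1/r},\qquad r\ge1,
\]
where $T$ ranges over all estimators. This note concerns classes of multi-index functions $F(x)=f(\Theta x)$, in which neither the link $f:\RR^m\to\RR$ nor the frame $\Theta$ is given. For a known frame and a link of smoothness $(\beta_1,\ldots,\beta_m)$, the classical rate is $n^{-\gamma/(2\gamma+1)}$, where $1/\gamma=\sum_k1/\beta_k$.

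When the frame is unknown, lower bounds hold with $n/\ln n$ in place of $n$. This was proved for single-index regression by \citet[Theorem~4]{LS14}, and for $m<d$ in Gaussian white noise by \citet{S18}. A general theory of the cost of estimating a linear functional over a finite union of convex classes is due to \citet{CaiLow04}. The closest work is \citet{S26}. Its Theorem~1 treats $m<d$ in model \eqref{eq:model}, and its Theorem~2, the main result, shows that the logarithm persists for $m=d$ if the link is anisotropic.

The proof in \citet{S26} places a bump at $t$ in polynomially many explicit orientations and shows that every two of these bumps are nearly orthogonal. This takes two families of frames and three determinant computations, for $m<d/2$, for $d/2\le m<d$ and for $m=d$. A lemma quoted from \citet{KLP08} then gives the bound on the risk.

We keep the bumps of that paper, but never estimate the overlap of a given pair. We show instead that it suffices for the \emph{average} bump to be small. For a uniformly random frame this can be checked one point at a time, by the same inequality for all $m$ and $d$. The outcome is Theorem~\ref{th:main}, which comprises both theorems of \citet{S26} under their original assumptions. Proposition~\ref{prop:local} then weakens the assumption on the design.

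The statistical part of the argument is the classical second moment method for mixtures; see \citet{IngsterSuslina03} and \citet[Section~2.7.4]{Tsybakov09}. Controlling the second moment through the mean overlap is also a known device: \citet[Section~3]{ABDL10} have a bound of this kind for symmetric families of sets in Gaussian noise. We prove the version that we need.

The statements are collected in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:discussion} comments on the scope of the method.

%% =====================================================================
\section{Setting and results}\label{sec:results}
%% =====================================================================

\paragraph{Smoothness classes.} The classes and assumptions are those of \citet{S26}. Fix $1\le m\le d$, $\bbeta\in(0,\infty)^m$ and $L>0$. Put $\ell_k=\lceil\beta_k\rceil-1$, write $D_k$ for differentiation in the $k$th coordinate direction $e_k$, and let $|\cdot|$ be the Euclidean norm.

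\begin{definition}
The class $\HH_m(\bbeta,L)$ consists of the functions $f:\RR^m\to\RR$ such that, for each $k\le m$, the functions $f,D_kf,\ldots,D_k^{\ell_k}f$ are continuous and bounded by $L$ in absolute value, and
\[
    \big|D_k^{\ell_k}f(z+\tau e_k)-D_k^{\ell_k}f(z)\big|\le L|\tau|^{\beta_k-\ell_k},\qquad z\in\RR^m,\ \tau\in\RR.
\]
\end{definition}

\begin{definition}
With $\Stief_{m,d}=\{V\in\RR^{m\times d}:VV^\T=I_m\}$, the multi-index class $\FF_{m,d}(\bbeta,L)$ consists of the functions $x\mapsto f(Vx)$, where $V\in\Stief_{m,d}$ and $f\in\HH_m(\bbeta,L)$.
\end{definition}

We use the notation
\[
    \beta_*=\min_k\beta_k,\qquad \frac1\gamma=\sum_{k=1}^m\frac1{\beta_k},\qquad
    \psi_n(\gamma,L)=L^{1/(2\gamma+1)}\Big(\frac{\ln n}{n}\Big)^{\gamma/(2\gamma+1)}.
\]

\paragraph{Assumptions.} The design points in \eqref{eq:model} are copies of a vector $X$ with density $g$, the errors have density $p$, and all $2n$ variables are independent.

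\begin{assumption}\label{ass:noise}
We have $p>0$ everywhere and, for some $q,Q>0$,
\[
    \int_\RR\frac{p(y+u)\,p(y+v)}{p(y)}\,\dd y\le1+Q|uv|\qquad\text{whenever }|u|,|v|\le q.
\]
\end{assumption}

\begin{assumption}\label{ass:design}
The projections $OX$, where $O\in\Stief_{k,d}$ and $1\le k\le d$, have densities bounded by a common constant $\fg$.
\end{assumption}

\paragraph{Results.}

\begin{theorem}[{\citealp[Theorems~1 and~2]{S26}}]\label{th:main}
Suppose that either $m<d$, or $m=d$ and the $\beta_k$ are not all equal. Under Assumptions~\ref{ass:noise} and~\ref{ass:design} there is a constant $\varkappa>0$, depending on neither $n$ nor $L$, such that for every $r\ge1$, every $t\in\RR^d$ and all sufficiently large $n$,
\[
    \risk\big(\FF_{m,d}(\bbeta,L)\big)\ge\varkappa\,\psi_n(\gamma,L).
\]
\end{theorem}

\begin{proposition}[Local design condition]\label{prop:local}
For a given $t$, Theorem~\ref{th:main} remains true if Assumption~\ref{ass:design} is replaced by boundedness of $g$ on a neighbourhood of $t$.
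\end{proposition}

\begin{remark}[One condition for both cases]
We always have $1/\gamma\le m/\beta_*\le d/\beta_*$, with equality throughout exactly when $m=d$ and all the $\beta_k$ agree. So the hypothesis of Theorem~\ref{th:main}, which forces $d\ge2$, is equivalent to
\begin{equation}\label{eq:sigma}
    \sigma:=\frac1{d+1}\Big(\frac d{\beta_*}-\frac1\gamma\Big)>0.
\end{equation}
\end{remark}

\begin{remark}[Idea of the proof]
Let $h$ be the smallest width of the bump and $H$ the product of its $m$ widths. A point at distance much more than $h$ from $t$ is rarely covered by the randomly rotated bump. Averaging therefore flattens the bump everywhere, except on a ball of volume roughly $h^d$. Condition \eqref{eq:sigma} says that $h^d$ is smaller than $H$ by a power of $n$. This gain absorbs a factor $e^M$, where $M$ measures the information carried by one bump, so $M$ may be of order $\ln n$.
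\end{remark}

%% =====================================================================
\section{Proofs}\label{sec:proofs}
%% =====================================================================

\subsection{A lower bound in terms of the average alternative}

\begin{lemma}\label{lem:average}
Let Assumption~\ref{ass:noise} hold. Suppose that $\FF$ contains the zero function and a jointly measurable family $(F_V)$, indexed by a probability space with measure $\mu$, such that for every $V$
\[
    0\le F_V\le q,\qquad F_V(t)=\lambda,\qquad nQ\,\EE F_V(X)^2\le M.
\]
Put $\bar F=\int F_V\,\mu(\dd V)$ and $\Delta=e^MnQ\,\EE\bar F(X)^2$. Then $\risk(\FF)\ge\frac\lambda2\big(1-\sqrt\Delta\big)$.
\end{lemma}

\begin{proof}
Let $Z_V=\prod_ip(Y_i-F_V(X_i))/p(Y_i)$ be the likelihood ratio of $F_V$ against $0$, and let $Z=\int Z_V\,\mu(\dd V)$, so that $\EE_0Z=1$. By the Cauchy--Schwarz inequality, $K=nQ\,\EE[F_U(X)F_V(X)]$ lies in $[0,M]$ for all $U,V$. Independence and Assumption~\ref{ass:noise} give
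\[
    \EE_0[Z_UZ_V]\le(1+K/n)^n\le e^K\le1+e^MK.
\]
The last expression is affine in $K$, so integration over $U$ and $V$ yields $\EE_0Z^2\le1+\Delta$. Hence $\EE_0|Z-1|\le\sqrt\Delta$. Since $r\ge1$, twice the maximal risk of any estimator $T$ is at least
\[
    \EE_0|T|+\EE_0\big[Z\,|T-\lambda|\big]\ \ge\ \lambda\,\EE_0\min(1,Z)\ \ge\ \lambda\big(1-\sqrt\Delta\big).\qedhere
\]
\end{proof}

\subsection{Construction of the bump}\label{sec:bump}

Take a smooth $W\ge0$ supported in $[-\frac12,\frac12]^m$ with $W(0)>0$. Its derivatives are bounded and Lipschitz, so after multiplying by a small constant we have $W\in\HH_m(\bbeta,1)$; in particular $W\le1$. Set
\begin{equation}\label{eq:scale}
    b=\frac{\sigma\gamma}{2(2\gamma+1)},\qquad
    A=\Big(\frac{b\ln n}{Q\fg L^2n}\Big)^{\gamma/(2\gamma+1)},\qquad
    h_k=A^{1/\beta_k},
\end{equation}
and let $n$ be large enough that $A\le1$ and $LA\le q$. For $V\in\Stief_{m,d}$ define
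\[
    F_V(x)=f\big(V(x-t)\big),\qquad f(z)=LA\,W(z_1/h_1,\ldots,z_m/h_m).
\]
Passing from $W$ to $f$ multiplies the supremum norm of the derivative $D_k^l$, $0\le l\le\ell_k$, by $LAh_k^{-l}\le L$, and the $k$th H\"older constant by $LAh_k^{-\beta_k}=L$. Thus $f$ and its translates lie in $\HH_m(\bbeta,L)$, and $F_V\in\FF_{m,d}(\bbeta,L)$.

The box $B=\prod_k[-h_k/2,h_k/2]$ has volume $H=A^{1/\gamma}$ and shortest side $h=A^{1/\beta_*}$. Writing $S_V=\{x:V(x-t)\in B\}$, we have $0\le F_V\le LA\,\one_{S_V}$, and Assumption~\ref{ass:design} gives
\begin{equation}\label{eq:mass}
    \PP(X\in S_V)\le\fg H.
\end{equation}
Whatever $\mu$ is, the conditions of Lemma~\ref{lem:average} therefore hold with
\[
    \lambda=LA\,W(0),\qquad M=nQL^2A^2\,\fg H=b\ln n.
\]

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:main}

Let $\mu$ be the law of the first $m$ rows of a Haar distributed orthogonal matrix, and let
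\[
    \pi(x)=\mu\{V:x\in S_V\}
\]
be the probability that $x$ is covered. Then $\bar F\le LA\,\pi$, and $\EE\pi(X)\le\fg H$ by \eqref{eq:mass}.

If $x\in S_V$, the row $\theta$ of $V$ that corresponds to a fixed shortest side of $B$ satisfies $|\theta^\T(x-t)|\le h/2$. This row is uniform on the unit sphere. Its component along a fixed unit vector has density proportional to $(1-u^2)^{(d-3)/2}$, and on $[-\frac12,\frac12]$ this density is at most some $c_d\ge1$. Hence
\begin{equation}\label{eq:cover}
    \pi(x)\le\frac{c_d\,h}{|x-t|},
\end{equation}
the bound being trivial when $|x-t|\le h$.

Put $s=A^\sigma$, so that $h^d=Hs^{d+1}$ by \eqref{eq:sigma}. By \eqref{eq:cover} we have $\pi^2\le s\pi$ outside the ball of radius $c_dh/s$ about $t$, while $\pi^2\le1$ inside it. As $g\le\fg$,
\begin{equation}\label{eq:key}
    \EE\pi(X)^2\le s\,\fg H+\fg\,(2c_dh/s)^d=C_d\,\fg Hs,\qquad C_d=1+(2c_d)^d.
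\end{equation}
Since $M=b\ln n$, and $s=O\big((n^{-1}\ln n)^{2b}\big)$ by \eqref{eq:scale}, it follows that
\[
    \Delta\le e^MnQL^2A^2\,\EE\pi(X)^2\le C_d\,Me^Ms=O\big(n^{-b}(\ln n)^{1+2b}\big)\longrightarrow0.
\]
For large $n$, Lemma~\ref{lem:average} now bounds the minimax risk from below by
\[
    \frac\lambda4=\varkappa\,\psi_n(\gamma,L),\qquad\text{where}\quad
    \varkappa=\frac{W(0)}4\Big(\frac b{Q\fg}\Big)^{\gamma/(2\gamma+1)}.
\]
This constant involves only $\bbeta$, $d$, $Q$ and $\fg$.\qed

\subsection{Proof of Proposition~\ref{prop:local}}

Let $\fg$ now denote a bound for $g$ near $t$. Assumption~\ref{ass:design} was used only in \eqref{eq:mass} and for the ball in \eqref{eq:key}. The ball shrinks to $t$, because $(h/s)^d=Hs\to0$, so the estimate of its probability holds for large $n$. If $m=d$, the sets $S_V$ also shrink to $t$, uniformly in $V$, and nothing needs to be changed.

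Let $m<d$. Take a standard Gaussian vector $\xi$ in $\RR^d$, and let $\xi'$ consist of its first $m$ coordinates. For $\rho=|x-t|>0$, the vector $V(x-t)$ has under $\mu$ the law of $\rho\,\xi'/|\xi|$, which is independent of $|\xi|$. If $\rho\,\xi'/|\xi|\in B$ and $|\xi|\le1$, then $\rho\,\xi'\in B$. Therefore
\[
    \pi(x)\,\PP(|\xi|\le1)\le\PP(\rho\,\xi'\in B)\le H\,|x-t|^{-m}.
\]
Since $m<d$ and $g$ is bounded near $t$, the moment $\EE|X-t|^{-m}$ is finite. We may thus choose from the outset $\fg\ge2\,\EE|X-t|^{-m}/\PP(|\xi|\le1)$, and then
\[
    \int\PP(X\in S_V)\,\mu(\dd V)=\EE\pi(X)\le\fg H/2.
\]
So \eqref{eq:key} still holds and, by Markov's inequality, \eqref{eq:mass} holds on a set of frames of $\mu$-measure at least $1/2$. Apply Lemma~\ref{lem:average} with $\mu$ conditioned on this set. Now $\bar F\le2LA\,\pi$, which multiplies the bound on $\Delta$ by $4$ and leaves the conclusion unchanged.\qed

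%% =====================================================================
\section{Discussion}\label{sec:discussion}
%% =====================================================================

\paragraph{The excluded case.} For $m=d$ and equal smoothness indices we have $h^d=H$, and \eqref{eq:key} gains nothing. Some such restriction is necessary: for a common index $\beta\le1$, \citet[Proposition~1]{S26} shows that the minimax rate is the same as for a known frame.

\paragraph{The design.} The proof of Theorem~\ref{th:main} uses Assumption~\ref{ass:design} only for $k=m$ and $k=d$. Proposition~\ref{prop:local} removes every condition on the design away from $t$. For $m=1$ it also shows that the decay condition on $g$ in \citet[Assumption~7]{LS14} is not needed for the lower bound proved there.

\paragraph{Sharpness.} We have not tried to optimize $\varkappa$, and we do not claim that it improves on the constant obtained from explicit frames. The argument concerns lower bounds only and does not address the matching upper bounds asked for in \citet{S26}.

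\end{document}
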